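\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
Statistics\\[3mm]
{\Large The cost of separating the centroids for the extended variance}\\[2mm]
{\large Le coût de la séparation des centroïdes pour la variance étendue}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}

\noindent
The known consistency theorem for the extended variance of a Kohonen map keeps the $k$ centroids at mutual distance at least $\delta$. We study how much this constraint raises the least extended variance, for observations with a bounded density on $[0,1]^d$ and $k\ge3$. The increase is $O(\delta^{1/(k-2)})$, and it is $O(\delta^{1/2})$ if $d=2$. Both exponents are attained by suitable neighborhood structures and densities, the first when $d\ge3$ and $k\ge7$, the second when $k\ge5$. For $d\ge3$ and large $k\equiv1 \pmod 4$, the worst exponent is of order $1/k$ even for the ordinary string with a Gaussian neighborhood of any fixed width.

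\medskip
\noindent{\bf Résumé}

\noindent
Pour une densité bornée sur $[0,1]^d$, imposer une distance $\delta$ entre $k\ge3$ centroïdes augmente la variance étendue minimale de $O(\delta^{1/(k-2)})$, et de $O(\delta^{1/2})$ si $d=2$. Ces exposants sont atteints pour des voisinages et des densités convenables, le premier si $d\ge3$ et $k\ge7$, le second si $k\ge5$. Pour $d\ge3$ et $k\equiv1\pmod 4$ assez grand, le pire exposant est d'ordre $1/k$ même pour une ficelle à voisinage gaussien de largeur fixée.

\section{Introduction}

The extended variance is the usual measure of quality of a Kohonen map (cf.\ Kohonen \cite{Kohonen}, Cottrell et al.\ \cite{CFP}). Following the scheme of Pollard \cite{Pollard}, Rynkiewicz \cite{R05,R06} proved that its empirical quasi-minimizers are strongly consistent when the centroids are kept at a distance $\delta$ from each other. The target of this estimator is thus the best \emph{separated} map. We ask how far that target can be from optimal.

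The observations are i.i.d., and their law $P$ has a bounded density on $[0,1]^d$.

\begin{definition}
A neighborhood structure is a set $I\subset\mathbb Z^e$, $e\le d$, of $k$ units, with an even function $\Lambda:I-I\to[0,1]$ such that $\Lambda(0)=1$. We put $L_i:=\sum_{j\in I}\Lambda(i-j)$.
\end{definition}

\begin{definition}
$D_I^\delta$ is the set of $x=(x_i)_{i\in I}\in([0,1]^d)^I$ with $\|x_i-x_j\|\ge\delta$ for $i\ne j$, and $D_I:=\bigcup_{\delta>0}D_I^\delta$. The Voronoi cell $C_i(x)$ consists of the points whose nearest centroid is $x_i$, ties being broken lexicographically.
\end{definition}

\begin{definition}
The extended variance is
\[
V(x):=\sum_{i\in I}\int_{C_i(x)}q_i(x,\omega)\,dP(\omega),\qquad
q_i(x,\omega):=\frac12\sum_{j\in I}\Lambda(i-j)\|x_j-\omega\|^2 .
\]
With the empirical measure of $n$ observations in place of $P$, it is written $V_n(x)$. The \emph{cost of separation} is
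\[
\Delta(\delta):=\min_{D_I^\delta}V-V^*,\qquad V^*:=\inf_{D_I}V .
\]
\end{definition}

For the K-means criterion the optimal centroids are distinct (cf.\ \cite[Theorem 7]{CFP}), so $\Delta(\delta)=0$ for small $\delta$. For any Lipschitz criterion the cost would be $O(\delta)$. For the extended variance we know of no earlier estimate: in \cite{R06} the minima are studied under the assumption that no centroids collapse. We prove the following, where the constants $c>0$ and those in $O(\cdot)$ may depend on $d$, $I$, $\Lambda$ and $P$.

\begin{theorem}\label{up}
Let $k\ge3$. For every neighborhood structure and every bounded density, $\Delta(\delta)=O(\delta^{1/(k-2)})$ as $\delta\to0$. If $d=2$, then also $\Delta(\delta)=O(\delta^{1/2})$.
\end{theorem}

\begin{theorem}\label{sharp}
If $d\ge3$ and $k\ge7$, there are a neighborhood structure with $k$ units and a bounded density such that $\Delta(\delta)\ge c\,\delta^{1/(k-2)}$ for all small $\delta$. If $d=2$ and $k\ge5$, the same holds with $c\,\delta^{1/2}$.
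\end{theorem}

The neighborhood structure of Theorem \ref{sharp} is built for the purpose. Up to a constant factor in the exponent, the standard one behaves in the same way.

\begin{theorem}\label{gauss}
There is an absolute constant $C_0$ with the following property. Let $d\ge3$, $\sigma>0$, $\Lambda(t)=e^{-t^2/2\sigma^2}$ and $I=\{-2h,\dots,2h\}$, so that $k=4h+1$. If $h\ge h_0(\sigma,d)$, there is a bounded density such that $\Delta(\delta)\ge c\,\delta^{C_0/k}$ for all small $\delta$.
\end{theorem}

The mechanism is the following. The loss jumps across the Voronoi walls, so the direction of $x_i-x_j$ still matters when $x_i$ and $x_j$ collide. If one wall must end on another, with an angular error $\eps$, the two centroids that create it must be closer together by a factor $\eps$. From dimension three on, such junctions can be chained.

We first prove the upper bound. We then construct chains of junctions, and densities whose optimal maps require them. The last section draws the consequence for the estimator of \cite{R05}.

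\section{Upper bound}

For distinct centroids put
\[
\nu_{ij}:=\frac{x_i-x_j}{\|x_i-x_j\|},\qquad
b_{ij}:=\Big\langle\nu_{ij},\frac{x_i+x_j}2\Big\rangle=\frac{\|x_i\|^2-\|x_j\|^2}{2\|x_i-x_j\|}.
\]
Up to a null set, $C_i(x)=\{\omega:\ip{\nu_{ij}}{\omega}>b_{ij}\text{ for all }j\neq i\}$. Let $\overline D_I$ be the closure of the set of pairs $(x,\nu)$, $x\in D_I$. This compactification, and the description of its points by nested scales, were used for planar Voronoi diagrams by Lindenbergh \cite{Lind}, after Fulton--MacPherson and Kontsevich--Soibelman.

With the first expression of $b_{ij}$, the formula for the cells defines a partition, up to null sets, at every point of $\overline D_I$. If $(x,\nu)$ moves by $\eps$, the points that change cell lie in at most $k^2$ slabs of width $O(\eps)$, as in \cite{FP,R05}. Hence $V$ extends to a Lipschitz function on $\overline D_I$, and it attains the value $V^*$ at some $(\xi,\bar\nu)$.

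\begin{lemma}\label{scales}
Let $J\subset I$, $|J|\ge2$. For small $\eps$ there are points $(y^J_i)_{i\in J}$, bounded uniformly in $\eps$, with mutual distances at least $c\,\eps^{|J|-2}$ and with $\nu_{ij}(y^J)=\bar\nu_{ij}+O(\eps)$.
\end{lemma}

\begin{proof}
Put $y^J=0$ for a singleton, and use induction on $|J|$. Take a sequence of $D_I$ tending to $(\xi,\bar\nu)$. Translate and dilate its restriction to $J$ so that it contains $0$ and has diameter $1$. A subsequence converges to a nonconstant family $(u_i)_{i\in J}$, and $u_i-u_j$ has direction $\bar\nu_{ij}$ whenever it is nonzero. Split $J$ into the classes $J'$ on which $u$ is constant, and put $y_i^J=u_i+\eps y_i^{J'}$ for $i\in J'$. Since $|J'|\le|J|-1$, both properties follow.
\end{proof}

\begin{lemma}\label{polygon}
Let the plane be tiled by sectors $A_i$ with apex $0$ and angles in $(0,\pi]$, indexed by a part of $J$, and put $A_i=\emptyset$ for the other $i\in J$. For small $\eps$ there are uniformly bounded points $(y_i)_{i\in J}$, with mutual distances at least $c\,\eps$, whose cones $\{u:\ip u{y_i-y_j}\ge0\text{ for all }j\}$ differ from the $A_i$ by a total angle $O(\eps)$.
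\end{lemma}

\begin{proof}
Let $u_1,\dots,u_r$ be the unit vectors of the boundary rays, in cyclic order. If $r=2$, take a unit segment orthogonal to $u_1$. If all angles are less than $\pi$, there are $w_s>0$ with $\sum w_su_s=0$. Take the convex polygon whose edges have outer normals $u_s$ and lengths $w_s$.

In the remaining case we may assume $r\ge3$ and $u_r=-u_1$. Build the polygon in the same way from the vectors $u_1,\eps u_2,\dots,\eps u_{r-1}$ and the opposite of their sum, which is $u_r+O(\eps)$. Its vertices are $c\,\eps$ apart, because $u_2,\dots,u_{r-1}$ lie in an open half-plane.

In all cases, give the vertices to the corresponding sectors and space the other points evenly on the first edge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{up}]
The configurations below lie within $O(\eps)$ of the cube. A homothety of ratio $1-O(\eps)$ brings them inside without changing $\nu$. Split $I$ into the classes $J$ on which $\xi$ is constant.

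If there are at least two classes, put $x_i=\xi_i+\eps y_i^J$ for $i\in J$, with $y^J$ from Lemma \ref{scales}. Then $V(x)=V^*+O(\eps)$, and the centroids are $c\,\eps^{k-2}$ apart because $|J|\le k-1$.

If all the $\xi_i$ equal $z$, let $L_i\le L_j$ be the two smallest row sums. The cell of $i$ lies in a half-space $H$ whose boundary contains $z$, so
\[
V^*\ge\frac12\int(L_i\mathbf 1_H+L_j\mathbf 1_{H^c})\|z-\omega\|^2dP(\omega).
\]
Put the centroids near $z$ on the normal to $H$, with spacing $\eps$ and with $x_i,x_j$ at the two ends. This achieves the right-hand side up to $O(\eps)$. The first assertion follows.

If $d=2$, let $J$ be a class located at $z$, with $|J|\ge2$. The limit cell of $i\in J$ is the cell of $z$ among the distinct points of $\xi$, intersected with $z+A_i$, where $A_i=\{u:\ip{\bar\nu_{ij}}u\ge0,\ j\in J\setminus\{i\}\}$. Put $x_i=z+\eps y_i$, with $y$ from Lemma \ref{polygon}, and do this for each such class. The cells change by a measure $O(\eps)$, so $V(x)=V^*+O(\eps)$, and the centroids are $c\,\eps^2$ apart.
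\end{proof}

\section{Rigid fans}

Let $G=\{0,\dots,m\}$. Let $(A_i)_{i\in G}$ be closed convex polyhedral cones with nonempty interiors, which tile $\R^d$ and are invariant under translation by a linear subspace $Z$. A \emph{probe with label $i$} is a point in the relative interior of a facet of $A_i$. Given finitely many probes and distinct points $(x_i)_{i\in G}$, the \emph{defect} $\eps(x)$ is the least $\eps\ge0$ such that
\[
\ip{\nu_{il}}a\ge b_{il}-\eps\quad\text{for every probe $a$ with label $i$ and every }l\in G\setminus\{i\}.
\]

\begin{definition}
These data form a \emph{rigid fan of depth $p$ and constant $K$} if:
\begin{itemize}
\item[(F1)] for each $\zeta\in Z$, there are families of distinct points $(x_i)_{i\in G}$ tending to $\zeta$ whose Voronoi cells converge almost everywhere to the $A_i$;
\item[(F2)] if the $x_i$ are distinct, $\max_i\|x_i\|\le1/K$ and $\eps(x)\le1/K$, then for some $\zeta\in Z$
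\[
\max_i\|x_i-\zeta\|\le K\eps(x)\qquad\text{and}\qquad\min_{i\ne l}\|x_i-x_l\|\le(K\eps(x))^p .
\]
\end{itemize}
\end{definition}

Our probes come in pairs $R^iu$, $R^lu$, with labels $i<l$ and $R\ge2$. Writing $\eps=\eps(x)$, such a pair gives $(b_{il}-\eps)R^{-i}\le\ip{\nu_{il}}u\le(b_{il}+\eps)R^{-l}$. Therefore
\begin{equation}\label{pair}
b_{il}\le3\eps\qquad\text{and}\qquad|\ip{\nu_{il}}u|\le|b_{il}|+\eps .
\end{equation}
We write $e_1,\dots,e_d$ for the canonical basis and $a_1,\dots,a_d$ for the coordinates of a point $a$.

\begin{lemma}\label{fan3}
There is an absolute constant $C\ge2$ such that, for $d\ge3$, $m\ge5$ and $R\ge10dm^2$, there is a rigid fan of depth $m$ and constant $K=R^{Cm}$, with $Z=\{e_1,e_2,e_3\}^\perp$. Its probes $a$ with label $i$ satisfy
\begin{equation}\label{probes}
a_1=R^i,\qquad R^{-m-1}\le a_2\le1,\qquad R^i\le\|a\|\le R^{i+1}/2 .
\end{equation}
\end{lemma}

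\begin{proof}
Put $\kappa=R^{-m-1}$. For $1\le j\le m$, let $\varphi_j(\omega)=2j\omega_3-j^2\omega_1-\omega_2/\kappa$, with unit gradient $g_j$, and set
\[
A_j=\{\varphi_j\ge0,\ \varphi_i\le0\text{ for }1\le i<j\},\qquad A_0=\{\varphi_i\le0\text{ for all }i\}.
\]
Property (F1) holds with $x_0=\zeta$, $x_j=\zeta+\theta^jg_j$ and $\theta\downarrow0$.

Let $u_{j,s}=(1,\kappa(2js-j^2),s,0,\dots,0)$, so that $\varphi_i(u_{j,s})=(i-j)(2s-i-j)$. Let
\[
U_{j,s}=\{u_{j,s},\ u_{j,s+1/4},\ u_{j,s}+e_4,\dots,u_{j,s}+e_d\}\subset g_j^\perp .
\]
The signs of the $\varphi_i$ show that $U_{j,j}$ lies in the relative interior of a facet of each of $A_0$ and $A_j$. The same holds for $U_{j,j+1}$, $A_j$ and $A_{j+1}$ when $j<m$. Attach $U_{j,j}$ to the pair $(0,j)$ and $U_{j,j+1}$ to the pair $(j,j+1)$. For each of these pairs $(i,l)$ and each attached vector $u$, take the probes $R^iu$ and $R^lu$, with labels $i$ and $l$. They satisfy \eqref{probes}.

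To prove (F2), write $X\lesssim Y$ if $X\le R^{C'm}Y$ with $C'$ absolute. The constant $C$ is taken large compared with the finitely many $C'$ that occur. We use two facts.
\begin{itemize}
\item Any $v\in g_j^\perp$ equals $v_1u_{j,s}+4(v_3-sv_1)(u_{j,s+1/4}-u_{j,s})+\sum_{r\ge4}v_re_r$. So a unit vector $\nu$ satisfies $\operatorname{dist}(\nu,\pm g_j)\lesssim\max_{u\in U_{j,s}}|\ip\nu u|$.
\item By Vandermonde's formula, any three of the $g_j$ have a determinant $\gtrsim1$ in absolute value in $Z^\perp$. In particular, the sine of the angle between two of them is $\gtrsim1$.
\end{itemize}
Let $\rho$ be the largest distance from an $x_i$ to $Z$. Put $t=\eps+\rho\le2/K$ and $r_j=\|x_j-x_0\|$.

\emph{Directions.} Let $(i,l)$ be $(0,j)$ or $(j,j+1)$, and $\alpha_{il}=\operatorname{dist}(\nu_{il},\pm g_j)$. By \eqref{pair}, $\alpha_{il}\lesssim|b_{il}|+\eps$. Moreover $|b_{il}|$ differs by at most $\alpha_{il}/K$ from $|\ip{g_j}{x_i+x_l}|/2$, which is at most $\rho$. Hence
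\begin{equation}\label{dir}
\alpha_{il}\lesssim t,\qquad|b_{il}|\lesssim t,\qquad|\ip{g_j}{x_i+x_l}|\lesssim|b_{il}|+\eps .
\end{equation}

\emph{Scales.} By \eqref{dir}, $r_1\le2|\ip{g_1}{x_1-x_0}|\le4\rho$. Project the identity $x_{j+1}-x_0=(x_{j+1}-x_j)+(x_j-x_0)$ on $g_j^\perp$. The left side has norm $\gtrsim r_{j+1}$, and the right side has norm $\lesssim t(r_j+r_{j+1})$. Thus
\begin{equation}\label{chain}
r_{j+1}\lesssim t\,r_j\qquad(1\le j<m).
\end{equation}
In particular $r_{j+1}\le r_j$, and $r_j\lesssim t^2$ for $j\ge2$.

\emph{Position.} The second expression of $b_{il}$, together with \eqref{pair}, gives for $j<m$
\[
-b_{0j}\,r_j=b_{j,j+1}\|x_j-x_{j+1}\|-b_{0,j+1}\,r_{j+1}\le6\eps r_j+|b_{0,j+1}|\,r_{j+1}.
\]
As also $b_{0j}\le3\eps$, we get $|b_{0j}|\lesssim\eps+t^2$. By \eqref{dir}, $|\ip{g_j}{x_0+x_j}|\lesssim\eps+t^2$ for $j<m$. The values $j=2,3,4$ give $\operatorname{dist}(x_0,Z)\lesssim\eps+t^2$, and then $j=1$ gives $r_1\lesssim\eps+t^2$. So $t\lesssim\eps+t^2$, whence $t\lesssim\eps$.

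Take for $\zeta$ the projection of $x_0$ on $Z$. Then $\|x_i-\zeta\|\le K\eps$ for all $i$, and \eqref{chain} gives $r_m\le(K\eps)^m$.
\end{proof}

\begin{lemma}\label{fan2}
For $d=2$ and $m\ge3$ there is a rigid fan of depth $2$, with $Z=\{0\}$, whose probes with label $i$ have norm $2^i$.
\end{lemma}

\begin{proof}
Cut the upper half-plane into $m$ sectors of angle $\alpha=\pi/m$, labelled counterclockwise $m-2,0,1,\dots,m-3,m$. Give the label $m-1$ to the lower half-plane. On the ray between $A_i$ and $A_l$, with unit vector $u$, put the probes $2^iu$ and $2^lu$. Lemma \ref{polygon} gives (F1).

Let $t=\eps+\max_i\|x_i\|$ be small. For adjacent cones, \eqref{pair} shows that $\nu_{il}$ is within $O(t)$ of a unit normal to their common ray. It is the normal pointing into $A_i$, since one of the two cones has angle $\alpha$ and carries a probe on its other ray.

So the differences between consecutive upper centroids have first coordinates of one sign, comparable to their lengths. Their sum is $(x_{m-2}-x_{m-1})+(x_{m-1}-x_m)$, whose first coordinate is $O(t^2)$. Hence, with $z=x_m$, all upper centroids equal $z+O(t^2)$, and $x_{m-1}=z-re_2+O(t^2)$ with $r\ge0$.

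Apply $b_{il}\le3\eps$ to the pairs $(m-2,m-1)$ and $(m-1,m)$, and then to $(0,m-2)$ and $(m-3,m)$. This gives
\[
|z_2-r/2|=O(\eps+t^2),\qquad z_2\cos\alpha+|z_1|\sin\alpha\le O(\eps+t^2).
\]
Therefore $r$ and $\|z\|$ are $O(\eps+t^2)$, so $t=O(\eps)$. The upper centroids are then within $O(\eps^2)$ of each other, which proves (F2).
\end{proof}

\section{Construction of the density}

Fix a rigid fan of depth $p$ and constant $K$, and identify $G$ with a subset of $I$. Let $\mathcal A\subset\R^d$ be a finite set of \emph{atoms}, containing the probes, with masses $\mu_a>0$. Let $\ell^*:\mathcal A\to I$ extend the labels of the probes, with $a\in A_{\ell^*(a)}$ whenever $\ell^*(a)\in G$. As in the energy of Heskes \cite{Heskes}, we treat labels as free variables. For $\ell:\mathcal A\to I$, put
\[
Q_\ell(x):=\sum_{a\in\mathcal A}\mu_a\,q_{\ell(a)}(x,a).
\]
Assume that $Q_{\ell^*}$ is strictly convex. Let $x^*$ be its minimizer, and $Q^*$ its minimum, on the subspace
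\[
X:=\{x\in(\R^d)^I:x_0=\dots=x_m\in Z\}.
\]
Fix $\Omega=[-T,T]^d$ with $T>\max_a\|a\|$. Each $x_l^*$ is a weighted mean of atoms or the projection of one on $Z$, so it is interior to $\Omega$. When $I=-I$, we call \emph{mirror} the symmetry $(x_i)\mapsto(x_{-i})$, $\ell\mapsto-\ell$.

\begin{proposition}\label{thick}
Suppose that:
\begin{itemize}
\item[(H1)] $\|x^*_{\ell^*(a)}-a\|<\|x^*_l-a\|$ for all $a$ and all $l\ne\ell^*(a)$, unless $l$ and $\ell^*(a)$ both belong to $G$;
\item[(H2)] if $x\in\Omega^I$, if $\ell$ sends each atom to one of its nearest centroids, and if $Q_\ell(x)\le Q^*$, then, possibly after the mirror, $\ell=\ell^*$ and $\max_{i\in G}\|x_i\|<1/K$.
\end{itemize}
Then there is a bounded density such that $\Delta(\delta)\ge c\,\delta^{1/p}$ for all small $\delta$.
\end{proposition}

\begin{proof}
We work in $\Omega$ with a finite measure, since a similarity and a normalization only change $c$. Let $s>0$ be small. The constants in $O(\cdot)$ below do not depend on $s$.

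Replace each atom $a$, with label $i=\ell^*(a)$, by a set $S_a$ as follows. If $a$ is a probe, $S_a\subset A_i$ is a cube of side $s$, with one face centered at $a$ and contained in the facet of $A_i$. Otherwise $S_a$ is the ball of center $a$ and radius $s$, intersected with $A_i$ if $i\in G$. Let $\omega_a$ be independent uniform points of the $S_a$. Let $P$ be the sum of their laws with weights $\mu_a$; it has a bounded density. Put
\[
Q^s(x):=\mathbb E\sum_a\mu_a\,q_{\ell^*(a)}(x,\omega_a),\qquad V^s:=\min_XQ^s .
\]
As $s\to0$, the minimizer tends to $x^*$ and $V^s\to Q^*$. By (H1) and (F1), this minimizer is a limit of configurations of distinct centroids that give almost all of each $S_a$ to $\ell^*(a)$. Hence $V^*\le V^s$ for small $s$.

By compactness there is $\eta>0$ such that, for all small $s$, the conclusion of (H2) still holds if $Q_\ell(x)\le Q^*+\eta$ and each $x_{\ell(a)}$ is nearest to some point of $S_a$.

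Now let $x\in D_I^\delta$, and let $\ell(a)$ be the random index of the cell containing $\omega_a$. Call a labelling \emph{cheap} if it has positive probability and $Q_\ell(x)\le Q^*+\eta$. If no labelling is cheap, then
\begin{equation}\label{far}
V(x)=\mathbb E\,Q_\ell(x)+O(s)\ge V^s+\eta/2 .
\end{equation}
Only $\ell^*$ and its mirror image can be cheap, and they cannot both be. Indeed, exchanging their values at one probe with a nonzero label would give two other labellings of positive probability with the same total cost, and one of these would be cheap. As $V$ is invariant under the mirror, it remains to treat the case where $\ell^*$ is the only cheap labelling and $\max_{i\in G}\|x_i\|<1/K$.

Let $\varpi$ be the probability that $\ell\ne\ell^*$. The random sums whose expectations are $V(x)$ and $Q^s(x)$ differ only on this event, so
\begin{equation}\label{mix}
V(x)=(1-\varpi)Q^s(x)+\mathbb E[Q_\ell(x)\mathbf 1_{\ell\ne\ell^*}]+O(s\varpi)\ge(1-\varpi)Q^s(x)+\varpi(V^s+\eta/2).
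\end{equation}

We now compare $\varpi$ with the defect $\eps=\eps(x)$. Each $S_a$ meets the cell of $\ell^*(a)$, so $\eps\le s\sqrt d$. Suppose that $\eps>0$ is attained at a probe $a$ with label $i$ and at $l\in G$. Every $\omega$ with $\ip{\nu_{il}}{\omega-a}<\eps$ is then closer to $x_l$ than to $x_i$. By symmetry, at least half of the face of $S_a$ centered at $a$ satisfies $\ip{\nu_{il}}{\omega-a}\le0$. The points of $S_a$ above this half, up to height $\min(\eps,s)$, are outside $C_i(x)$. Hence
\[
\varpi\ge\frac{\min(\eps,s)}{2s}\ge\frac{\eps}{2s\sqrt d}.
\]
By (F2), $x$ is within $O(s\varpi)$ of $X$, so $Q^s(x)\ge V^s-O(s\varpi)$. Fix $s$ small enough. Then \eqref{mix} gives $V(x)\ge V^s+\eta\varpi/4$. Finally (F2) gives $\delta\le(K\eps)^p$, so $\varpi\ge\delta^{1/p}/(2Ks\sqrt d)$. With \eqref{far} and $V^*\le V^s$, this proves the proposition.
\end{proof}

\section{Lower bounds}

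\begin{proof}[Proof of Theorem \ref{sharp}]
Let $m=k-2$, and take the fan of Lemma \ref{fan3} or, with $R=2$, that of Lemma \ref{fan2}. The positive differences of $I=\{2^i:0\le i<k\}$ are distinct. So any symmetric matrix $(\Lambda_{ij})$ with entries in $[0,1]$ and unit diagonal comes from a neighborhood function. Name the units $0,\dots,m$ and $\infty$.

Give mass $1$ to each probe. If their sum $v$ is nonzero, choose $i$ with $-v\in A_i$, and add the mass $\|v\|/R^i$ at $-R^iv/\|v\|$, with label $i$. These \emph{near} atoms have mean $0$, and those with label $i$ have norm in $[R^i,R^{i+1}/2]$. Let $M$ be their inertia $\sum\mu_a\|a\|^2$. Add two \emph{far} atoms $w\pm e_1$, each with mass $M$ and label $\infty$.

If $\|w\|$ is large, there are $0=y_0<y_1<\dots<y_m<y_{m+1}=+\infty$ such that
\[
y_i<\|a\|^2/\|a-w\|^2<y_{i+1}\quad\text{for each near atom $a$ with label $i$.}
\]
For small $\theta\ge0$ and distinct $i,j\in G$, put
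\[
\Lambda_{ij}=1-\theta\,\frac{i+j}{m-1},\qquad\Lambda_{i\infty}=\theta(y_0+\dots+y_i).
\]
Let $x^\circ\in X$ be given by $x_i^\circ=0$ on $G$ and $x^\circ_\infty=w$. For a near atom $a$ and $1\le i\le m$,
\[
2q_i(x^\circ,a)-2q_{i-1}(x^\circ,a)=\theta\,(y_i\|a-w\|^2-\|a\|^2).
\]
So $\ell^*(a)$ minimizes $q_i(x^\circ,a)$ over $i\in G$, with a gap of at least $c\,\theta$.

Call $\ell$ \emph{proper} if it sends the near atoms into $G$ and the far atoms to $\infty$. When $\theta=0$, a proper labelling has $\min 2Q_\ell=(m+1)M+2M$, attained only at $x^\circ$. A labelling that exchanges the two groups has $\min2Q_\ell=2(m+1)M+M$, which is larger. Any other labelling puts a near atom and a far atom both in $G$ or both at $\infty$, and its minimum tends to infinity with $\|w\|$.

Fix $w$ large, and then take $\theta>0$ small. If $x\in\Omega^I$ and $Q_\ell(x)\le Q^*$, then $Q_\ell(x)\le Q_{\ell^*}(x^\circ)$, so $\ell$ is proper. For proper $\ell$,
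\[
Q_\ell(x)\ge Q_{\ell^*}(x^\circ)+c\,\theta\,\mathbf 1_{\ell\ne\ell^*}+c\|x-x^\circ\|^2-O(\theta)\|x-x^\circ\|,
\]
with constants independent of $\theta$. This forces $\ell=\ell^*$ and $x=x^\circ+O(\theta)$, which is (H2). In particular $x^*=x^\circ+O(\theta)$, which gives (H1). Proposition \ref{thick} applies, with $p=k-2$ or $p=2$.
\end{proof}

For the Gaussian string we cannot choose $\Lambda$. Instead, three heavy atoms will place many consecutive centroids very near the origin, and the Gaussian tails will make each of these units the best label at a different distance.

\begin{proof}[Proof of Theorem \ref{gauss}]
Write $\Lambda(t)=\lambda^{t^2}$ and put
\[
\tau=\Lambda(h),\qquad R=\lambda^{-4h}=\tau^{-4/h},\qquad m=\lfloor h/(400C)\rfloor,
\]
with $C$ from Lemma \ref{fan3}. All estimates below are for fixed $\sigma,d$ and large $h$. Take the fan of that lemma, with $G=\{0,\dots,m\}\subset I$. We have $R^{m+1}\le K\le\tau^{-0.01}$. So each probe has norm at most $\tau^{-0.01}$, and its first two coordinates are at least $\tau^{0.01}$. The numbers of units and of probes are $O(h)=\tau^{-o(1)}$.

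Give mass $\tau^5$ to each probe. Add three \emph{heavy} atoms $-e_1,0,-e_2$, with mass $1$ and labels $-2h,0,2h$. Their contribution to $Q_{\ell^*}$ is
\begin{equation}\label{heavy}
H(x)=H(x^\circ)+\frac12\sum_lW_l\|x_l-x_l^\circ\|^2,\qquad x_l^\circ=-\gamma_le_1-\gamma_{-l}e_2,
\end{equation}
where $W_l=\Lambda(l+2h)+\Lambda(l)+\Lambda(l-2h)\ge\tau$ and $\gamma_l=\Lambda(l+2h)/W_l$. Since $\Lambda(l+2h)/\Lambda(l)=R^{-l-h}=\tau^4R^{-l}$,
\begin{equation}\label{gamma}
\gamma_l\le\min(1,\tau^4R^{-l})\ \text{ for all }l,\qquad\gamma_l\ge\tfrac13\min(1,\tau^4R^{-l})\ \text{ for }l\le0 .
\end{equation}
In particular $\|x_l^\circ\|\le\tau^{3.9}$ on $G$, and $\|x_l^\circ\|\ge\tau^4/3$ for all $l$. For a probe $a$ we also get
\begin{equation}\label{margin}
\|x_l^\circ-a\|^2-\|a\|^2\ge2\tau^{0.01}(\gamma_l+\gamma_{-l})\ge
\begin{cases}\tau^{4.1}&\text{for all }l,\\ \tau^{1.1}&\text{for }|l|>3h/4.\end{cases}
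\end{equation}

\emph{Step 1: each probe prefers its own label.} Let $a$ be a probe with label $i$, and let $|j|\le3h/4$. Then $2q_j(x^\circ,a)=L_j\|a\|^2+F_j$, with
\[
F_j=\sum_l\Lambda(j-l)\,(2a_1\gamma_l+\gamma_l^2+2a_2\gamma_{-l}+\gamma_{-l}^2).
\]
By \eqref{gamma}, $\Lambda(j-l)\gamma_l\le\Lambda(h+j)\lambda^{(l+h)^2}$ for all $l$, and $\gamma_{-h}\ge1/3$. With \eqref{probes} this gives, up to factors depending only on $\sigma$,
\[
F_j\asymp R^i\Lambda(h+j)+\Lambda(h-j)\asymp\tau\lambda^{j^2}R^{(i+|i-j|)/2}.
\]
Thus $F_i\asymp\Lambda(h-i)\ge\tau$. For $j\ne i$ we have $F_j/F_i\asymp\lambda^{j^2-i^2-2h|i-j|}\ge\lambda^{-h}$, because $|i+j|\le h$. Both $i$ and $j$ are at distance at least $5h/4$ from the ends of $I$, so $|L_j-L_i|=O(\tau^{25/16})$. Therefore
\begin{equation}\label{pref}
q_j(x^\circ,a)\ge q_i(x^\circ,a)+\tau\qquad(j\ne i,\ |j|\le3h/4).
\end{equation}

\emph{Step 2: the heavy atoms.} Place the units $l<-h$, $|l|<h$ and $l>h$ at $-e_1$, $0$ and $-e_2$, and the units $-h,h$ at $-e_1/2,-e_2/2$. This shows that $2H(x^\circ)\le(1+o(1))\tau$.

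Now take any labelling. If two heavy atoms are at distance $D\ge1$ and have labels $i,i'$, the unit $l$ contributes to $2Q_\ell$ at least
\[
D^2\,\frac{\Lambda(l-i)\Lambda(l-i')}{\Lambda(l-i)+\Lambda(l-i')}.
\]
If $|i-i'|\le2h-2$, a middle unit contributes at least $\Lambda(h-1)/2\ge2\tau$. If $|i-i'|=2h-1$, the two middle units contribute at least $(2-o(1))\tau$. If no pair is of either kind, the labels are $-2h,0,2h$ in some order. The units $\pm h$ then contribute at least $3\tau/2$, unless the origin has label $0$. So $2Q_\ell\ge3\tau/2$, unless $\ell$ agrees on the heavy atoms with $\ell^*$ or its mirror image.

\emph{Step 3: condition (H2).} Let $\tilde x\in X$ be obtained from $x^\circ$ by moving the centroids of $G$ to $0$. Then
\[
H(\tilde x)\le H(x^\circ)+\tau^{7.7},\qquad Q^*\le Q_{\ell^*}(\tilde x)\le H(x^\circ)+\tau^{4.9}.
\]
Let $(x,\ell)$ be as in (H2). By Step 2 we may assume that $\ell=\ell^*$ on the heavy atoms. Then \eqref{heavy} gives $\|x_l-x_l^\circ\|\le\tau^{1.9}$ for all $l$, and so $\|x_i\|<1/K$ on $G$.

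For a probe $a$, replacing $x^\circ$ by $x$ or by $\tilde x$ changes each $\|x_l^\circ-a\|^2$ and each $q_j(x^\circ,a)$ by at most $\tau^{1.8}$. By \eqref{margin}, $x_0$ is therefore closer to $a$ than any $x_l$ with $|l|>3h/4$. So \eqref{pref} applies to $j=\ell(a)$ whenever $\ell(a)\ne\ell^*(a)$. If this happened for some probe, we would have
\[
Q_\ell(x)-Q_{\ell^*}(\tilde x)\ge\tau^5(\tau-\tau^{1.7})-\tau^{7.7}>0,
\]
a contradiction. This proves (H2).

\emph{Step 4: condition (H1).} The unconstrained minimizer of $Q_{\ell^*}$ in $x_l$ is the weighted mean of $x_l^\circ$, with weight $W_l$, and of the probes. A probe with label $i$ has weight $\tau^5\Lambda(i-l)\le\tau^5R^m\Lambda(l)\le\tau^5R^mW_l$. So this mean is within $\tau^{4.9}$ of $x_l^\circ$. For $l\notin G$ it equals $x_l^*$. The common position $\zeta^*$ of the centroids of $G$ is the projection on $Z$ of an average of these means. Since $x_l^\circ\perp Z$, we get $\|\zeta^*\|\le\tau^{4.9}$.

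Now (H1) follows from \eqref{margin} for the probes, and from $\|x_l^\circ\|\ge\tau^4/3$ for the origin. For the atom $-e_1$, note that $1-\gamma_l\le\|x_l^\circ+e_1\|\le\sqrt2\,(1-\gamma_l)$, with
\[
1-\gamma_{-2h}\le2\tau^4,\qquad1-\gamma_l\ge\frac1{1+\tau^4R^{-l}}\ge\frac{R\tau^4}2\quad(l>-2h).
\]
Since $R\to\infty$ and $\|\zeta^*+e_1\|\ge1$, its only nearest centroid is $x^*_{-2h}$. The atom $-e_2$ is treated in the same way.

Proposition \ref{thick} gives $\Delta(\delta)\ge c\,\delta^{1/m}$, and $m\ge k/C_0$ with $C_0=2000\,C$.
\end{proof}

\section{Consistency}

We return to the quasi-estimators of \cite{R05}, and let the separation depend on $n$. Let $\hat x_n\in D_I^{\delta_n}$ be measurable and satisfy
\[
V_n(\hat x_n)<\inf_{D_I^{\delta_n}}V_n+\frac1{\beta(n)},\qquad\beta(n)\ge\sqrt n .
\]

The uniform law of large numbers needs no separation, by a standard argument. The subgraph of $\sum_i\mathbf 1_{C_i(x)}q_i(x,\cdot)$ is a Boolean combination of a bounded number of polynomial inequalities of degree at most $2$. So these functions, which are jointly Borel in $(x,\omega)$, form a uniformly bounded VC-subgraph class. For such a class the expected uniform deviation of the empirical means is $O(n^{-1/2})$ (cf.\ \cite[Theorems 2.6.7 and 2.14.1]{VW}). Thus $\mathbb E\sup_{D_I}|V_n-V|=O(n^{-1/2})$, and
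\[
\Delta(\delta_n)\le\mathbb E\,V(\hat x_n)-V^*\le\Delta(\delta_n)+O(n^{-1/2}).
\]
The left inequality holds for every estimator with values in $D_I^{\delta_n}$. Since $\Delta$ is nondecreasing, the three theorems give the following.

\begin{corollary}
Let $d\ge3$ and $k\ge7$. The bound $\mathbb E\,V(\hat x_n)-V^*=O(n^{-1/2})$ holds for every neighborhood structure with $k$ units and every bounded density if and only if
\[
\delta_n=O\big(n^{-(k-2)/2}\big).
\]
For $d=2$ and $k\ge5$, the necessary and sufficient condition is $\delta_n=O(1/n)$. For the Gaussian strings of Theorem \ref{gauss}, the bound can hold for every bounded density only if $\delta_n=O(n^{-k/(2C_0)})$.
\end{corollary}

The densities of our examples are piecewise constant, and their bounds depend on the neighborhood structure. We have not determined the exponents for smooth densities, nor the best value of $C_0$.

\begin{thebibliography}{9}

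\bibitem{CFP} M. Cottrell, J.-C. Fort, G. Pagès, Theoretical aspects of the SOM algorithm, Neurocomputing 21 (1998) 119--138; arXiv:0704.1696.

\bibitem{FP} J.-C. Fort, G. Pagès, On the a.s.\ convergence of the Kohonen algorithm with a general neighborhood function, Ann. Appl. Probab. 5 (1995) 1177--1216.

\bibitem{Heskes} T. Heskes, Energy functions for self-organizing maps, in: E. Oja, S. Kaski (Eds.), Kohonen Maps, Elsevier, 1999.

\bibitem{Kohonen} T. Kohonen, Self-Organizing Maps, Springer, 1995.

\bibitem{Lind} R. Lindenbergh, Limits of Voronoi Diagrams, PhD thesis, Universiteit Utrecht, 2002; arXiv:math/0210345.

\bibitem{Pollard} D. Pollard, Strong consistency of $k$-means clustering, Ann. Statist. 9 (1981) 135--140.

\bibitem{R05} J. Rynkiewicz, Consistance d'un estimateur de minimum de variance étendue, C. R. Acad. Sci. Paris, Ser. I 341 (2005).

\bibitem{R06} J. Rynkiewicz, Self Organizing Map algorithm and distortion measure, Neural Networks 19 (2006); arXiv:0802.3150.

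\bibitem{VW} A. W. van der Vaart, J. A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

\end{thebibliography}

\end{document}
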